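\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\nec}[1]{[\,#1\,]}
\newcommand{\poss}[1]{\langle #1\rangle}
\newcommand{\Prop}[1]{[\![#1]\!]}
\newcommand{\R}[1]{\mathrel{R_{#1}}}
\newcommand{\acc}[1]{\mathrel{r_{#1}}}
\newcommand{\CK}{\textbf{CK}}
\newcommand{\VC}{\textbf{VC}}
\newcommand{\lif}{\mathbin{\supset}}
\newcommand{\alt}{\;\;\big|\;\;}
\let\phi\varphi

\title{Sahlqvist-Type Theorems and Cut-Free Tableaux for Two Classes of
  Conditions on Chellas Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Chellas's frames for conditional logic have an accessibility relation
  for every set of worlds, while canonical models have them only for
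  definable sets. We close this gap for all universal frame conditions,
  and for all conditions that do not mention membership of worlds in
  propositions. This yields strong completeness for two syntactic classes
  of axioms, with Boolean antecedents and arbitrarily deep nesting in
  consequents. For conditions of either kind in geometric form, it also
  yields cut-free, non-analytic tableaux. We characterize the logics of
  the first class semantically. The two classes cannot be merged: for a
  finitely axiomatized extension of Lewis's \VC, validity on its Chellas
  frames is not recursively enumerable.
\end{abstract}

\section{Introduction}

\citet{Chellas1975} interpreted the conditional $\nec\phi\psi$ on frames
that attach an accessibility relation $R_S$ to every set $S$ of worlds.
These frames are the counterpart of Kripke frames in conditional logic, but
completeness for them is harder to prove. A canonical model supplies $R_S$
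only when $S$ is defined by a formula. The other relations have to be
invented, and in such a way that the axioms remain valid.
\citet{Segerberg1989} introduced general frames, which need relations only
for an algebra of admissible sets, and \citet{Unterhuber2014} developed
correspondence and completeness results in that setting for thirty
principles. Every normal conditional logic is complete for its Segerberg
frames, however, so the question of completeness for Chellas frames remains.

\citet{Zach2018} turned Segerberg's conditions for the logic \VC{} of
\citet{Lewis1973} into rules extending the tableaux of \citet{Priest2008}.
His completeness proof passes through the axiom system and uses cut. He
asked for a proof without cut, and suggested that the translation of
conditions into sound rules should work for a whole fragment of first-order
logic.

We give two fragments for which such rules are cut-free complete, and
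complete for Chellas's own frames. A frame condition says that a
first-order statement about worlds holds for all propositions. It may use
existential quantifiers, and it may use membership of worlds in
propositions. We show that either resource is harmless in the absence of
the other, and that together they are not.
\begin{enumerate}
\item Universal conditions transfer from differentiated Segerberg frames to
  Chellas frames, and membership-free conditions transfer from arbitrary
  ones (Theorems~\ref{transfer-u} and~\ref{transfer-m}). Sets of geometric
  conditions of either kind have strongly complete cut-free tableaux
  (Corollary~\ref{tab-chellas}).
\item Every logic axiomatized by \emph{universal formulas} is strongly
  complete for Chellas frames (Theorem~\ref{sahl-u}). This class covers all
  but one of Segerberg's axioms for \VC, as well as nested principles such
  as exportation. The same conclusion holds for logics axiomatized by
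  Sahlqvist formulas whose antecedents are Boolean and share no variables
  with the rest of the formula (Theorem~\ref{sahl-s}).
\item The logics axiomatized by universal formulas are exactly the logics of
  connected universal conditions. They are also exactly the strongly
  complete logics whose frames are closed under an operation that combines
  subframes and disjoint unions (Theorem~\ref{main}).
\item There are two universal formulas whose addition to \VC{} makes
  validity on Chellas frames fail to be recursively enumerable
  (Theorem~\ref{limit-vc}). Adding just $\nec pp$ to a logic of the second
  class can have the same effect (Theorem~\ref{limit-id}).
\end{enumerate}

Earlier general results mostly concern axioms without nesting.
\citet{Lewis1974} proved the finite model property for such axioms, which
gives weak completeness for Chellas frames. \citet{Surendonk1997}, by a
compactness argument, and \citet{Forster2020} proved strong completeness,
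but for neighbourhood frames. \citet{Chen2019} treat correspondence and
display calculi for conditional logics by two-sorted methods. Closest to
the present paper is the fill-in method of \citet{Deakin2024} and
\citet{Dufty2025}, developed over non-classical bases. It defines the
missing relations explicitly, and applies when a single fill-in can be found
that preserves all the axioms at hand. Dufty and de Groot also obtain a
general persistence result for the empty fill-in by translation from modal
logic. Our constructions use ultrafilters and do not depend on the axioms.
The modal models for (2) and (3) are the theorem of \citet{Sahlqvist1975},
its converse due to \citet{Kracht1993}, and the work of \citet{Fine1985} and
\citet{Wolter1997} on subframe logics. As for (4), incomplete propositional
conditional logics appear in \citet{Nute1978} and \citet{Rosella2026}, and
\citet{Kocurek2026} proved non-axiomatizability for Stalnaker's semantics
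with first-order quantifiers. Our examples are propositional, and each of
their axioms can be taken from one of the two well-behaved classes.

\section{Syntax and Semantics}

Formulas are built from countably many variables and $\bot$ by $\lnot$,
$\land$, $\lor$, $\lif$ and the conditional $\nec\phi\psi$. The word
\emph{antecedent} always refers to the $\phi$ of a conditional. We write
$\top$ for $\lnot\bot$ and $\poss\phi\psi$ for $\lnot\nec\phi\lnot\psi$. A
formula without conditionals is \emph{Boolean}.

\begin{defn}
  A \emph{logic} is a set of formulas that contains the tautologies,
  $\nec p\top$ and $\nec p(q\land r)\equiv(\nec pq\land\nec pr)$, and is
  closed under modus ponens, substitution, and replacement of provable
  equivalents. The least logic containing $\Phi$ is $\CK+\Phi$.
\end{defn}

\begin{defn}
  A \emph{Segerberg frame} $F=\langle U,P,R\rangle$ has a non-empty set
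  $U$, a Boolean subalgebra $P$ of $\wp(U)$, and a relation
  $R_S\subseteq U\times U$ for each $S\in P$. Writing
  $R_S[x]=\{y\mid x\R S y\}$, we require that
  $\{x\mid R_S[x]\subseteq T\}\in P$ for all $S,T\in P$. The frame is
  \begin{enumerate}
  \item \emph{differentiated} if any two worlds are separated by a member
    of $P$;
  \item \emph{tight} if, whenever $y\notin R_S[x]$, some member of $P$
    contains $y$ and is disjoint from $R_S[x]$;
  \item a \emph{Chellas frame} if $P=\wp(U)$.
  \end{enumerate}
\end{defn}

Chellas frames are differentiated and tight. A model adds a valuation $V$
with values in $P$. Truth sets $\Prop\phi\in P$ are given by the Boolean
clauses and
\[
  \Prop{\nec\phi\psi}=\{x\mid R_{\Prop\phi}[x]\subseteq\Prop\psi\}.
\]
A formula is valid on a frame if it is true everywhere under every
valuation. The formulas valid on a class $\mathcal K$ of frames form a
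logic, the \emph{logic of} $\mathcal K$. A set of formulas is satisfiable on
$\mathcal K$ if its members are all true at one world of a model on a frame
in $\mathcal K$. We call $\mathcal K$ \emph{compact} if a set is satisfiable
on $\mathcal K$ whenever its finite subsets are. A logic $L$ is
\emph{strongly complete for Chellas frames} if every $L$-consistent set is
satisfiable on a Chellas frame that validates $L$.

We use the standard canonical frame of a consistent logic $L$
\citep{Segerberg1989}. Its worlds are the maximal $L$-consistent sets, $P$
consists of the sets $|\phi|=\{x\mid\phi\in x\}$, and $x\R{|\phi|}y$ iff
$\psi\in y$ whenever $\nec\phi\psi\in x$. It validates $L$, and every
$L$-consistent set is satisfiable on it. It is \emph{descriptive}: it is
differentiated and tight, and every subset of $P$ with the finite
intersection property has non-empty intersection.

\begin{defn}
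  A \emph{condition} is a sentence $\forall\bar S\,\alpha$, where $\bar S$
  is a finite list of variables ranging over $P$, and $\alpha$ is built by
  connectives and quantifiers over worlds from atoms
  \[
    x\R t y,\qquad x\in t,\qquad x=y.
  \]
  Here $t$ is a Boolean term in $\bar S$, $\emptyset$ and $U$. The condition
  is
  \begin{enumerate}
  \item \emph{membership-free} if it has no atom $x\in t$;
  \item \emph{universal} if $\alpha$ is $\forall\bar x\,\chi$ with $\chi$
    quantifier-free;
  \item \emph{connected universal} if $\alpha$ is
    $\forall\bar x(\rho\lif\chi)$, where $\chi$ is quantifier-free and
    $\rho$ is a conjunction of atoms $x\R t y$ which, read as undirected
    edges, make $\bar x$ a connected graph.
  \end{enumerate}
  A \emph{$\Sigma$-frame} is one that satisfies every condition in $\Sigma$.
\end{defn}

For instance, $R_S[x]\cap T\subseteq R_{S\cap T}[x]$ is a connected universal
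condition, and $R_{S\cap T}=R_S\circ R_T$ is membership-free. We pass freely
between Boolean terms and Boolean formulas.

\section{From Segerberg Frames to Chellas Frames}

The idea is to approximate arbitrary sets by admissible ones in a way that
respects the Boolean operations exactly, and then to pass to a limit.

\begin{prop}\label{retract}
  Let $\langle U,P,R\rangle$ be a Segerberg frame, $B$ a finite subalgebra of
  $P$, and $N$ a finite set of worlds any two of which are separated by a
  member of $P$. There is a Boolean homomorphism $h\colon\wp(U)\to P$ such
  that $h(S)=S$ for $S\in B$ and $h(X)\cap N=X\cap N$ for $X\subseteq U$.
\end{prop}

\begin{proof}
  Enlarge $B$ to a finite subalgebra $B'$ of $P$ that separates the members
  of $N$. In each atom $a$ of $B'$ choose a world $x_a$, taking the member of
  $a\cap N$ if there is one. Put $h(X)=\bigcup\{a\mid x_a\in X\}$.
\end{proof}

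\begin{thm}\label{transfer-u}
  Let $F=\langle U,P,R\rangle$ be differentiated. There is a Chellas frame
  $F^+=\langle U,\wp(U),R^+\rangle$, with $R^+_S=R_S$ for $S\in P$, that
  satisfies every universal condition true in $F$. Every set of formulas
  satisfiable on $F$ is satisfiable on $F^+$.
\end{thm}

\begin{proof}
  Let $I$ be the set of pairs $i=(B,N)$ of a finite subalgebra of $P$ and a
  finite subset of $U$, and take $h_i$ from Proposition~\ref{retract}. The
  set $I$ is directed under componentwise inclusion. So there is an
  ultrafilter $\mathcal D$ on $I$ that contains all sets
  $\{i\mid i\geq i_0\}$. ``Almost all'' refers to $\mathcal D$. Define
  \[
    x\mathrel{R^+_X}y\quad\text{iff}\quad
    x\R{h_i(X)}y\text{ for almost all }i.
  \]
  If $S\in P$, then $h_i(S)=S$ for almost all $i$, so $R^+_S=R_S$. Hence a
  valuation into $P$ gives each formula the same truth set in the two
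  frames.

  Suppose $F$ satisfies $\forall\bar S\,\forall\bar x\,\chi$ with $\chi$
  quantifier-free. Fix subsets $\bar X$ of $U$ and worlds $\bar x$. For each
  term $t$ we have $t(h_i\bar X)=h_i(t(\bar X))$. Therefore each atom of
  $\chi$ has the same truth value at $\bar X,\bar x$ in $F^+$ as at
  $h_i\bar X,\bar x$ in $F$, for almost all $i$. For relational atoms this
  follows from the definition of $R^+$. For membership atoms it holds once
  $N$ contains $\bar x$, and for identities it is trivial. There are only
  finitely many atoms, so one $i$ works for all of them. Since $\chi$ holds
  at $h_i\bar X,\bar x$ in $F$, it holds at $\bar X,\bar x$ in $F^+$.
\end{proof}

The ultrafilter cannot be avoided. Let $P$ be the algebra of finite and
cofinite subsets of $\mathbb N$, with $R_S$ empty for finite $S$ and total
for cofinite $S$. That $S\mapsto R_S$ preserves intersections and complements
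is a universal condition. So $\{X\mid 0\mathrel{R^+_X}0\}$ must be a
non-principal ultrafilter.

The limit just taken may lose the witnesses of existential quantifiers. We
can recover them by adding worlds, at the price of losing control over
membership.

\begin{thm}\label{transfer-m}
  For every Segerberg frame $F$ there is a Chellas frame $F^*$ that
  satisfies every membership-free condition true in $F$, such that every set
  of formulas satisfiable on $F$ is satisfiable on $F^*$.
\end{thm}

\begin{proof}
  Define $I$, $h_i$ and $\mathcal D$ as before, but with $N=\emptyset$
  throughout. The worlds of $F^*$ are the elements $[f]$ of the ultrapower
  $U^*=U^I/\mathcal D$. For $X\subseteq U^*$, let $X^\circ$ be the set of
  those $x\in U$ for which the class of the constant function with value $x$
  is in $X$. Then $k_i(X)=h_i(X^\circ)$ defines a Boolean homomorphism
  $k_i\colon\wp(U^*)\to P$. Put
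  \[
    [f]\mathrel{R^*_X}[g]\quad\text{iff}\quad
    f(i)\R{k_i(X)}g(i)\text{ for almost all }i.
  \]
  Suppose $F$ satisfies the membership-free condition
  $\forall\bar S\,\alpha$, and fix subsets $\bar X$ of $U^*$. Regard $\alpha$
  as a first-order sentence with one binary relation symbol for each term
  $t$. The structure $\langle U^*,(R^*_{t(\bar X)})_t\rangle$ is the
  ultraproduct of the structures $\langle U,(R_{t(k_i\bar X)})_t\rangle$.
  Each factor satisfies $\alpha$, so the ultraproduct does too, by
  \L o\'s's theorem.

  For $S\in P$ let $S^*=\{[f]\mid f(i)\in S\text{ for almost all }i\}$. Then
  $(S^*)^\circ=S$, so $k_i(S^*)=S$ for almost all $i$, and $R^*_{S^*}$ is
  the ultrapower of $R_S$. Given a valuation $V$ on $F$, let
  $V^*(p)=V(p)^*$. By induction on $\phi$, using \L o\'s's theorem for the
  conditional, the truth set of $\phi$ under $V^*$ is $\Prop\phi^*$. Thus
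  the formulas true at $x$ are true at the class of the constant function
  with value~$x$.
\end{proof}

\section{Tableaux for Geometric Conditions}

We use prefixed formulas $i:\phi$, $i\acc\phi j$ and $i=j$, where $i$ and $j$
are indices. The second says that $j$ is $\phi$-accessible from $i$. The
basic rules are those of Table~\ref{rules}, together with the usual rules for
the Boolean connectives, applied at a fixed index. The rules $\Box$ and
$\lnot\Box$ are Priest's, and ea is Zach's; compare the rule EQ of
\citet{Olivetti2007}. For sep we reserve a countably infinite stock of
auxiliary variables that never occur in assumptions.

\begin{table}[ht]
  \centering
  \begin{tabular}{cc}
    \hline\\[-1ex]
    $\dfrac{i:\nec\phi\psi\qquad i\acc\phi j}{j:\psi}\;\Box$ &
    $\dfrac{i:\lnot\nec\phi\psi}{i\acc\phi k,\ \ k:\lnot\psi}\;\lnot\Box$
    \\[4ex]
    \multicolumn{2}{c}{$\dfrac{i\acc\phi j}
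      {k:\lnot\phi,\ k:\psi\alt k:\phi,\ k:\lnot\psi\alt i\acc\psi j}\;
      \text{ea}$}\\[4ex]
    $\dfrac{}{i=i}\;\text{ref}\qquad
     \dfrac{i=j\qquad E}{E'}\;\text{rep}$ &
    $\dfrac{}{i=j\alt i:p,\ j:\lnot p}\;\text{sep}$\\[4ex]
    \multicolumn{2}{p{.8\textwidth}}{Bars separate branches. The indices $i$,
      $j$ occur on the branch; $k$ and the auxiliary variable $p$ are new.
      $E'$ comes from the prefixed formula $E$ by replacing an occurrence of
      $i$ with $j$.}\\
    \hline
  \end{tabular}
  \caption{Basic rules}\label{rules}
\end{table}

\begin{defn}
  A condition is \emph{geometric} if it has the form
  \[
    \forall\bar S\,\forall\bar x\,
    (\rho\lif\exists\bar y\,(\sigma_1\lor\dots\lor\sigma_m)),
  \]
  where $\rho$ is a conjunction of relational atoms and each $\sigma_l$ is a
  conjunction of arbitrary atoms. Its \emph{rule} has premises $\rho$ and one
  branch for each $\sigma_l$. In an instance of the rule, $\bar S$ is
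  replaced by any formulas $\bar\phi$, $\bar x$ by indices on the branch, and
  $\bar y$ by distinct new indices. Atoms $x\R t y$ and $x\in t$ become
  $i\acc{t(\bar\phi)}j$ and $i:t(\bar\phi)$.
\end{defn}

This adapts the geometric rule scheme used for modal logic by
\citet{Negri2005}. Nothing is lost by restricting $\rho$ to relational atoms.
An identity among the premises can be removed by substitution, and a premise
$x\in t$ can be replaced by a further disjunct $x\in U\setminus t$. In
particular, by conjunctive normal form, every universal condition is
equivalent to finitely many geometric conditions with $\bar y$ empty.

\begin{defn}
  Let $\Sigma$ be a set of geometric conditions. A \emph{$\Sigma$-tableau
  for $\Gamma$} is a finite tree built from assumptions $1:\gamma$, for
  $\gamma\in\Gamma$, by the basic rules and the rules of $\Sigma$. The
  index~$1$ counts as occurring on every branch. A branch is \emph{closed} if
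  it contains some $i:\bot$, some pair $i:\phi$ and $i:\lnot\phi$, or the
  premises of a rule instance with $m=0$. A tableau is closed if all its
  branches are.
\end{defn}

There is no cut rule. The calculus is nevertheless not analytic, since ea and
the rules of $\Sigma$ may introduce formulas that are not subformulas of the
assumptions.

\begin{thm}\label{tab}
  Let $\Sigma$ be a set of geometric conditions. A set $\Gamma$ has no closed
  $\Sigma$-tableau iff it is satisfiable on a differentiated Segerberg
  $\Sigma$-frame.
\end{thm}

\begin{proof}
  For soundness, suppose that a model on such a frame, with an assignment of
  worlds to indices, satisfies a branch and all the assumptions. We check
  that after a rule application some resulting branch is satisfied in the
  same sense. For the Boolean rules, $\Box$, $\lnot\Box$, ref and rep, this
  follows from the truth conditions. For ea, either $\Prop\phi=\Prop\psi$ and
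  the third branch is satisfied, or we can assign to $k$ a world at which
  $\phi$ and $\psi$ differ. For sep, if $i$ and $j$ denote different worlds,
  let the value of $p$ be a member of $P$ that contains the first and omits
  the second. For a rule of $\Sigma$, apply its condition to the truth sets
  of $\bar\phi$ and assign the witnesses to the new indices. A satisfied
  branch is never closed.

  Now suppose that $\Gamma$ has no closed tableau. List the assumptions and
  the countably many rule instances, ignoring the choice of new symbols, so
  that each appears infinitely often. At stage $n$, apply the $n$th item to
  every open branch to which it can be applied. By K\"onig's lemma there is
  an increasing sequence of open branches, one from each stage. Its union
  $\Theta$ is open and contains all assumptions. Whenever a rule instance
  applies to $\Theta$, one of its alternatives is included in $\Theta$, for
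  some choice of the new symbols.

  By ref and rep, the identities in $\Theta$ define an equivalence relation
  on its indices, and equivalent indices are interchangeable in $\Theta$. Let
  $U$ be the set of classes $[i]$. We first define a model whose relations
  are indexed by \emph{formulas}, as Priest does:
  \[
    [i]\R\phi[j]\ \text{ iff }\ (i\acc\phi j)\in\Theta,\qquad
    [i]\in V(p)\ \text{ iff }\ (i:p)\in\Theta.
  \]
  In this model $\nec\phi\psi$ is evaluated by means of $R_\phi$. Induction
  on $\phi$ gives
  \begin{equation}\label{truth}
    (i:\phi)\in\Theta\Rightarrow[i]\in\Prop\phi,\qquad
    (i:\lnot\phi)\in\Theta\Rightarrow[i]\notin\Prop\phi.
  \end{equation}
  The atomic case uses that $\Theta$ is open, and the Boolean cases use the
  Boolean rules. For $\nec\phi\psi$, the rule $\Box$ puts $j:\psi$ in
  $\Theta$ for every $R_\phi$-successor $[j]$ of $[i]$. For its negation,
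  $\lnot\Box$ supplies a successor $[k]$ with $k:\lnot\psi$ in $\Theta$.

  With the truth sets now fixed, suppose $\Prop\phi=\Prop\psi$ and
  $[i]\R\phi[j]$. One alternative of ea is included in $\Theta$. By
  \eqref{truth} it is neither of the first two, so $[i]\R\psi[j]$. Thus
  $R_\phi$ depends only on $\Prop\phi$. Let $P$ be the set of all truth sets
  and put $R_{\Prop\phi}=R_\phi$. This is a Segerberg model with the same
  truth sets, and $\Gamma$ is true at $[1]$. It is differentiated, by sep and
  \eqref{truth}.

  Finally, take a condition in $\Sigma$, values for $\bar S$ in $P$, and
  worlds at which $\rho$ holds. The values are the truth sets of some
  formulas $\bar\phi$, and each term $t$ then denotes $\Prop{t(\bar\phi)}$.
  So the premises of the corresponding rule instance are in $\Theta$, and
  hence so is an instance of some $\sigma_l$. Its relational atoms and
  identities are true by definition, and its membership atoms are true
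  by~\eqref{truth}.
\end{proof}

\begin{cor}\label{tab-chellas}
  Let $\Sigma$ be a set of geometric conditions that are all universal or all
  membership-free. Then $\Gamma$ has no closed $\Sigma$-tableau iff it is
  satisfiable on a Chellas $\Sigma$-frame. In particular, the class of
  Chellas $\Sigma$-frames is compact.
\end{cor}

\begin{proof}
  Combine Theorem~\ref{tab} with Theorem~\ref{transfer-u}
  or~\ref{transfer-m}. A closed tableau uses only finitely many assumptions.
\end{proof}

If we omit identities and sep and take $\Sigma=\emptyset$, the proof of
Theorem~\ref{tab} shows that Zach's calculus for \CK{} is complete without
cut. In his calculus for \VC, cut is even derivable. His rule R4 gives
$i\acc\top i$. Apply ea with $\phi\lor\lnot\phi$ as the new index formula.
The first two branches close, and on the third his rule R1 gives
$i:\phi\lor\lnot\phi$.

\section{Universal Formulas and Separated Sahlqvist Formulas}

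We now identify axioms that correspond to the two kinds of condition.

\begin{defn}
  A \emph{basic formula} is a Boolean formula or a formula
  $\poss\tau(q\land\beta)$, where $\tau$ and $\beta$ are Boolean and $q$ is a
  variable, called its \emph{guard}. We count $\poss\tau q$ as the case
  $\beta=\top$. A \emph{universal formula} is built from basic formulas by
  $\lor$ and boxes $\nec\tau$ with Boolean $\tau$, subject to the restriction
  that no guard occurs in any antecedent.
\end{defn}

Table~\ref{axioms} gives examples. The two entries in a row axiomatize the
same logic, as one sees by substituting $\lnot q$ for $q$ where necessary.
Segerberg's axiomatization of \VC{} consists of S1 and S3--6 together with
\begin{equation}
  \poss pr\lif\poss r\top.\tag{S2}
\end{equation}

\begin{table}[ht]
  \centering\small
  \begin{tabular}{l|l|l}
    & Axiom & Universal form\\ \hline\hline
    S1 & $\nec pp$ & $\nec pp$\\
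    S3 & $q\lif\nec\top q$ & $\lnot q\lor\nec\top q$\\
    S4 & $q\lif\poss\top q$ & $\lnot q\lor\poss\top q$\\
    S5 & $\nec{p\land r}q\lif\nec p(r\lif q)$ &
      $\poss{p\land r}q\lor\nec p\lnot(q\land r)$\\
    S6 & $(\poss pr\land\nec p(r\lif q))\lif\nec{p\land r}q$ &
      $\nec p\lnot r\lor\poss p(q\land r)\lor\nec{p\land r}\lnot q$\\
    MP & $\nec pq\lif(p\lif q)$ & $\poss pq\lor\lnot(p\land q)$\\
    CEM & $\nec pq\lor\nec p\lnot q$ & $\nec pq\lor\nec p\lnot q$\\
    Or & $(\nec pq\land\nec rq)\lif\nec{p\lor r}q$ &
      $\poss pq\lor\poss rq\lor\nec{p\lor r}\lnot q$\\
    Exp & $\nec{p\land r}q\lif\nec p\nec rq$ &
      $\poss{p\land r}q\lor\nec p\nec r\lnot q$\\
    4 & $\nec pq\lif\nec r\nec pq$ & $\poss pq\lor\nec r\nec p\lnot q$\\
    5 & $\poss pq\lif\nec r\poss pq$ & $\nec p\lnot q\lor\nec r\poss pq$\\
    \hline
  \end{tabular}
  \caption{Some axioms and their universal forms}\label{axioms}
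\end{table}

Fix a universal formula $\phi$ and a construction of it from basic formulas.
Number the box occurrences used in the construction
$\nec{\tau_1},\dots,\nec{\tau_n}$. Say that an occurrence of a box or basic
formula \emph{sits at} $k$ if the innermost box in whose scope it lies is
the $k$th, and at $0$ if there is no such box. Let the $k$th box sit at
$m(k)$. By the truth conditions, $\phi$ is false at $x_0$ iff there are
$x_1,\dots,x_n$ with $x_{m(k)}\R{\Prop{\tau_k}}x_k$ for $1\leq k\leq n$, such
that for each $k\geq0$ the basic formulas sitting at $k$ are false at $x_k$.

\begin{defn}
  Read the variables of $\phi$ as set variables $\bar S$. The condition
  $c(\phi)$ is
  \[
    \forall\bar S\,\forall x_0\dots\forall x_n
    \Bigl(\bigwedge_{k=1}^n x_{m(k)}\R{\tau_k}x_k\;\lif\;\chi\Bigr),
  \]
  where $\chi$ has the following disjuncts:
  \begin{enumerate}
  \item $x_k\in\beta$, for each Boolean basic formula $\beta$ sitting at $k$;
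  \item $x_k\R\tau x_j\land x_j\in(q\land\beta)$, for each
    $\poss\tau(q\land\beta)$ sitting at $k$ and each $j$ with
    $0\leq j\leq n$.
  \end{enumerate}
\end{defn}

This condition is connected universal and geometric.

\begin{prop}\label{corr}
  A tight Segerberg frame validates a universal formula $\phi$ iff it
  satisfies $c(\phi)$.
\end{prop}

\begin{proof}
  If $\phi$ is false at $x_0$, worlds $x_1,\dots,x_n$ as described above
  falsify every disjunct of $\chi$, so $c(\phi)$ fails.

  Conversely, let $c(\phi)$ fail for a valuation $V$ and worlds
  $x_0,\dots,x_n$. By tightness and closure under finite intersections, each
  $x_j$ belongs to a set $O_j\in P$ such that
  \begin{enumerate}
  \item every variable of $\phi$ has a constant truth value on $O_j$;
  \item for every antecedent $\tau$ in $\phi$ and every $k$, if
    $R_{\Prop\tau}[x_k]$ meets $O_j$ then it contains $x_j$.
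  \end{enumerate}
  Let $O=O_0\cup\dots\cup O_n$. Define $V'(q)=V(q)\cap O$ for guards $q$,
  and let $V'$ agree with $V$ otherwise. Antecedents keep their truth sets,
  and Boolean formulas keep their truth values on $O$. So the Boolean basic
  formulas sitting at $k$ remain false at $x_k$.

  Suppose that some $\poss\tau(q\land\beta)$ sitting at $k$ were true at
  $x_k$ under $V'$. Its witness satisfies $q$, so it lies in some $O_j$. By
  (2) we have $x_k\R{\Prop\tau}x_j$, and by (1) $q\land\beta$ is true at
  $x_j$ under $V$. This makes a disjunct of $\chi$ true, a contradiction.
  Hence $\phi$ is false at $x_0$ under~$V'$.
\end{proof}

\begin{thm}\label{sahl-u}
  Let $\Phi$ be a set of universal formulas and
  $\Sigma=\{c(\phi)\mid\phi\in\Phi\}$. Then $\CK+\Phi$ is strongly complete
  for Chellas frames, and its Chellas frames are the Chellas
  $\Sigma$-frames. A set is inconsistent in $\CK+\Phi$ iff it has a closed
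  $\Sigma$-tableau.
\end{thm}

\begin{proof}
  The description of the Chellas frames follows from Proposition~\ref{corr}.
  A consistent set is satisfiable on the canonical frame $F$. This frame is
  tight, so it satisfies $\Sigma$ by the same proposition. It is also
  differentiated, so by Theorem~\ref{transfer-u} the set is satisfiable on
  the Chellas $\Sigma$-frame $F^+$. The last claim now follows from
  Corollary~\ref{tab-chellas}.
\end{proof}

For the second class we use the modal Sahlqvist theorem in the following
form \citep[Theorems 3.54 and 5.91]{Blackburn2001}. For each Sahlqvist
formula with boxes $\Box_1,\dots,\Box_n$ there is a first-order sentence
$\alpha(R_1,\dots,R_n)$ such that a Kripke frame or a descriptive general
frame validates the formula iff its relations satisfy $\alpha$.

\begin{defn}
  A \emph{separated Sahlqvist formula} is obtained from a Sahlqvist formula
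  $\sigma$ by replacing each $\Box_k$ with $\nec{\tau_k}$, where the
  $\tau_k$ are Boolean formulas containing no variable of $\sigma$.
\end{defn}

The $\tau_k$ may share variables with each other. Examples are importation,
$\nec p\nec rq\lif\nec{p\land r}q$, its converse Exp, confluence,
$\poss p\nec rq\lif\nec r\poss pq$, and
$\poss p\top\lif\poss{p\lor r}\top$.

\begin{thm}\label{sahl-s}
  If $\Phi$ is a set of separated Sahlqvist formulas, then $\CK+\Phi$ is
  strongly complete for Chellas frames, and its Chellas frames are defined by
  membership-free conditions.
\end{thm}

\begin{proof}
  Let $\phi\in\Phi$ come from $\sigma$, with correspondent $\alpha$. The
  variables of $\sigma$ and those of the $\tau_k$ can be valued
  independently. So a Segerberg frame validates $\phi$ iff, for all $\bar S$
  in $P$, the general frame
  $\langle U,R_{\tau_1(\bar S)},\dots,R_{\tau_n(\bar S)},P\rangle$ validates
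  $\sigma$. For Chellas frames and for the canonical frame $F$, this is
  equivalent to the membership-free condition
  $\forall\bar S\,\alpha(R_{\tau_1},\dots,R_{\tau_n})$. By
  Theorem~\ref{transfer-m}, $F^*$ validates $\Phi$, and every consistent set
  is satisfiable on it.
\end{proof}

\section{The Logics of Connected Universal Conditions}

A universal condition need not be expressed by any formula; irreflexivity is
an example. We show that the logic of any set of connected universal
conditions is nevertheless axiomatized by universal formulas. For this we need
a version of subframes. Restricting a Chellas frame to a subset $W$ involves a
choice, since a subset of $W$ is the trace of many sets of the original frame.
We record the choice by a map onto $W$.

\begin{defn}
  Let $\langle U_k,\wp(U_k),R^k\rangle$, for $1\leq k\leq n$, be Chellas
  frames. Let $W$ be the disjoint union of non-empty sets
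  $W_k\subseteq U_k$, and let $f_k\colon U_k\to W$ extend the inclusion of
  $W_k$ in $W$. The resulting \emph{patchwork} is the Chellas frame on $W$ in
  which
  \[
    x\R X y\quad\text{iff}\quad\text{for some $k$, }\ x,y\in W_k
    \text{ and }x\mathrel{R^k_{f_k^{-1}(X)}}y.
  \]
\end{defn}

\begin{prop}\label{preserve}
  Patchworks preserve connected universal conditions.
\end{prop}

\begin{proof}
  If the premise $\rho$ holds at $\bar X,\bar x$ in the patchwork, then by
  connectedness all of $\bar x$ lie in one $W_k$. The map $f_k^{-1}$ is a
  Boolean homomorphism, and for $x\in W_k$ we have $x\in X$ iff
  $x\in f_k^{-1}(X)$. So each atom has the same truth value at
  $\bar X,\bar x$ in the patchwork as at $f_k^{-1}\bar X,\bar x$ in the $k$th
  frame.
\end{proof}

\begin{prop}\label{converse}
  If a class $\mathcal K$ of Chellas frames is compact and closed under
  patchworks, its logic is axiomatized by universal formulas.
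\end{prop}

\begin{proof}
  Let $\Phi$ be the set of universal formulas valid on $\mathcal K$, and
  suppose $\theta\notin\CK+\Phi$. We have to refute $\theta$ on
  $\mathcal K$. By Theorem~\ref{sahl-u}, $\theta$ is false somewhere in a
  model $M$ on a Chellas frame $F=\langle U,\wp(U),R\rangle$ that validates
  $\Phi$. Let $B$ be the finite algebra generated by the truth sets in $M$ of
  the subformulas of $\theta$, and let $a_1,\dots,a_m$ be its atoms. Put
  \[
    \tau_{a_k}=p_k\land\bigwedge_{l<k}\lnot p_l\quad(k<m),\qquad
    \tau_{a_m}=\bigwedge_{l<m}\lnot p_l,
  \]
  and for $X\in B$ let $\tau_X$ be the disjunction of the $\tau_a$ with
  $a\subseteq X$. In every model, $X\mapsto\Prop{\tau_X}$ is a Boolean
  homomorphism. On $F$, under the valuation $p_k\mapsto a_k$, it is the
  identity.

  For each atom $a$ we build a finitely branching tree $T_a$ whose nodes $s$
  are labelled by worlds $e(s)\in U$. The root is labelled by a member of
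  $a$. For each node $s$, each $X\in B$ and each atom $b$ that meets
  $R_X[e(s)]$, we give $s$ an \emph{$X$-child} labelled by a member of
  $R_X[e(s)]\cap b$. Let $b(s)$ be the atom containing $e(s)$.

  We claim that there are a frame $\langle U',\wp(U'),R'\rangle$ in
  $\mathcal K$, a homomorphism $h\colon B\to\wp(U')$ and a map
  $g\colon T_a\to U'$ such that, for all nodes $s,s'$ and all $X\in B$,
  \begin{enumerate}
  \item[(i)] $g(s)\in h(b(s))$;
  \item[(ii)] if $s'$ is an $X$-child of $s$, then
    $g(s)\mathrel{R'_{h(X)}}g(s')$;
  \item[(iii)] if $g(s)\mathrel{R'_{h(X)}}g(s')$, then $e(s)\R X e(s')$.
  \end{enumerate}

  We first prove this for the finite tree $T'$ of nodes up to any given
  height. Take a new variable $q_s$ for each node. Working from the leaves of
  $T'$ to the root, define
  \begin{align*}
    \phi_s={}&\lnot q_s\lor\lnot\tau_{b(s)}\\
    &\lor\bigvee\{\poss{\tau_X}q_{s'}\mid X\in B,\ s'\in T',\
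      e(s')\notin R_X[e(s)]\}\\
    &\lor\bigvee\{\nec{\tau_X}\phi_{s'}\mid X\in B,\ s'\in T'
      \text{ an $X$-child of }s\}.
  \end{align*}
  These formulas are universal. On $F$, with $p_k\mapsto a_k$ and
  $q_s\mapsto\{e(s)\}$, each $\phi_s$ is false at $e(s)$. So the formula of
  the root is not in $\Phi$, and it is false at a world of some model on a
  frame in $\mathcal K$. Let $h(X)=\Prop{\tau_X}$ in that model. Starting
  from that world, choose worlds $g(s)$ so that (ii) holds and $\phi_s$ is
  false at $g(s)$. Then (i) holds and $q_s$ is true at $g(s)$. The falsity of
  the disjuncts $\poss{\tau_X}q_{s'}$ gives (iii).

  Now we pass to the whole tree. If the path from the root to $s$ goes
  through an $X_1$-child, \dots, an $X_n$-child, write $\Box_s\chi$ for
  $\nec{\tau_{X_1}}\dots\nec{\tau_{X_n}}(q_s\lif\chi)$. Let $\Delta$ consist
  of the variable of the root and all formulas
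  \begin{align*}
    &\Box_s\tau_{b(s)},\\
    &\Box_s\poss{\tau_X}q_{s'}&&\text{where $s'$ is an $X$-child of $s$},\\
    &\Box_s\nec{\tau_X}\lnot q_{s'}&&\text{where }e(s')\notin R_X[e(s)].
  \end{align*}
  Any finite subset of $\Delta$ is satisfiable on $\mathcal K$. Indeed, take
  the model obtained for a large enough $T'$ and change the value of each
  $q_s$ to $\{g(s)\}$; by (i)--(iii) the implications $q_s\lif\chi$ in
  question are then true everywhere. By compactness, $\Delta$ is true at some
  world of a model on a frame in $\mathcal K$. In this model put
  $h(X)=\Prop{\tau_X}$ and let $g$ send the root to that world. The formulas
  of the second kind let us define $g$ recursively so that (ii) holds and
  $q_s$ is true at $g(s)$. The formulas of the first and third kinds then
  give (i) and (iii). This proves the claim.

  Write $U_a$, $R^a$, $h_a$, $g_a$ for the objects obtained for the atom $a$.
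  Let $W_a=g_a(T_a)$, let $W$ be the disjoint union of the $W_a$, and let
  $w_a\in W_a$ be the image of the root. Define a homomorphism
  $\iota\colon B\to\wp(W)$ by $\iota(X)\cap W_a=h_a(X)\cap W_a$. By (i),
  \begin{equation}\label{iota}
    g_a(s)\in\iota(X)\quad\text{iff}\quad e(s)\in X.
  \end{equation}
  In particular, $w_b\in\iota(X)$ iff $b\subseteq X$. Every world of $U_a$
  lies in $h_a(b)$ for exactly one atom $b$. Let $f_a\colon U_a\to W$ be the
  inclusion on $W_a$, and let it send $h_a(b)\setminus W_a$ to $w_b$. Then
  $f_a^{-1}(\iota(X))=h_a(X)$. So in the patchwork given by the maps $f_a$,
  the relation indexed by $\iota(X)$ agrees on $W_a$ with $R^a_{h_a(X)}$.

  On this patchwork, give each variable $p$ of $\theta$ the value
  $\iota(\Prop p^M)$. We show by induction that each subformula $\psi$ of
  $\theta$ has truth set $\iota(\Prop\psi^M)$. The Boolean cases hold because
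  $\iota$ is a homomorphism. For $\nec\psi\chi$, put $X=\Prop\psi^M$ and
  $Y=\Prop\chi^M$, and consider a world $g_a(s)$. If $R_X[e(s)]\subseteq Y$,
  then every $\iota(X)$-successor of $g_a(s)$ is in $\iota(Y)$, by (iii) and
  \eqref{iota}. Otherwise $s$ has an $X$-child $s'$ with $e(s')\notin Y$, and
  by (ii) and \eqref{iota}, $g_a(s')$ is an $\iota(X)$-successor outside
  $\iota(Y)$. So the conditional is true at $g_a(s)$ iff it is true at $e(s)$
  in $M$, as required.

  Some atom $a$ is disjoint from $\Prop\theta^M$. Hence $\theta$ is false at
  $w_a$ in the patchwork, which belongs to $\mathcal K$.
\end{proof}

\begin{thm}\label{main}
  For any logic $L$, the following are equivalent.
  \begin{enumerate}
  \item $L=\CK+\Phi$ for a set $\Phi$ of universal formulas.
  \item $L$ is the logic of the Chellas $\Sigma$-frames for a set $\Sigma$ of
    connected universal conditions.
  \item $L$ is strongly complete for Chellas frames, and its Chellas frames
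    are closed under patchworks.
  \end{enumerate}
\end{thm}

\begin{proof}
  By Theorem~\ref{sahl-u} and Proposition~\ref{preserve}, (1) implies (2) and
  (3). Under (2), the Chellas $\Sigma$-frames form a compact class, by
  Corollary~\ref{tab-chellas} applied to the geometric form of $\Sigma$. This
  class is closed under patchworks by Proposition~\ref{preserve}. Under (3),
  the class of Chellas frames of $L$ has logic $L$, and it is compact because
  a finitely satisfiable set is $L$-consistent. In either case
  Proposition~\ref{converse} gives~(1).
\end{proof}

\section{Obstacles to Completeness for Mixed Conditions}

The axiom S2 corresponds to the geometric condition
\[
  \forall S\,\forall T\,\forall x\,\forall y\,
  \bigl(x\R S y\lif\exists z\,(y\in U\setminus T\lor x\R T z)\bigr),
\]
which uses both membership and an existential quantifier. Given S1 and S5, it
is interderivable with the separated Sahlqvist formula
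$\poss p\top\lif\poss{p\lor r}\top$. In one direction, $\poss p\top$ yields
$\poss p(p\lor r)$ by S1, and S2 applies. In the other, $\poss pr$ yields
$\poss{p\land r}\top$ by S5, and $(p\land r)\lor r$ is equivalent to $r$. So
\VC{} is axiomatized by universal formulas and one separated Sahlqvist
formula.

On Chellas frames for \VC, S2 imposes the Limit Assumption on every set of
worlds. It is familiar that this assumption leads to failures of compactness.
We show that it can also rule out every effective proof system. For
$1\leq k\leq4$ let $\delta_k=r_k\land\bigwedge_{l<k}\lnot r_l$, and consider
the universal formulas
\begin{gather}
  \bigvee_{k=1}^4\nec{\delta_k}\bot\;\lor\;p\;\lor\;
    \nec p(q\lor\nec q\lnot p),\tag{A1}\\
  p\;\lor\;\nec p\bigvee_{k=1}^4
    \bigl(u_k\lor\nec{u_k}(v_k\lor\nec{v_k}\lnot\delta_k)\bigr).\tag{A2}
\end{gather}
In a Chellas frame, write $x\to y$ if $x\R S y$ for some $S$ with
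$x\notin S$. Call $x$ \emph{wide} if $\bigwedge_k\poss{\delta_k}\top$ is true
at $x$ under some valuation. Unwinding the truth conditions, we find:
\begin{enumerate}
\item A1 is valid iff, whenever $x$ is wide, $x\notin S$, $x\R S y$ and
  $y\to z$, we have $z\notin S$.
\item A2 is valid iff, whenever $x\to y$, at most three worlds can be reached
  from $y$ in exactly two $\to$-steps.
\end{enumerate}
The second property will produce a grid by counting successors, a device from
\citet{Hemaspaandra1996}. The first will force the grid to be finite.

\begin{thm}\label{limit-vc}
  Let $\Phi$ consist of \textup{S1, S2, A1, A2} and any selection from
  \textup{S3--6} and \textup{CEM}. The set of formulas valid on all Chellas
  frames for $\Phi$ is not recursively enumerable. In particular, \VC{}
  extended by \textup{A1} and \textup{A2} is incomplete for Chellas frames.
\end{thm}

\begin{proof}
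  An instance of the rectangle tiling problem consists of a finite set
  $\Lambda$ of tiles, relations $C_h,C_v\subseteq\Lambda^2$, and tiles
  $\ell_0,\ell_1$. A solution assigns tiles to some rectangle
  $\{0,\dots,m\}\times\{0,\dots,n\}$ so that horizontal neighbours are in
  $C_h$, vertical neighbours are in $C_v$, $(0,0)$ has $\ell_0$, and $(m,n)$
  has $\ell_1$. By the standard coding of halting computations as tilings,
  the unsolvable instances are not recursively enumerable
  \citep[see][]{Boas1997}. We compute from an instance a formula $\theta$ that
  is satisfiable on a Chellas frame for $\Phi$ iff the instance is solvable.

  Let $D$ be the set of triples
  $(\ell,\varepsilon,\nu)\in\Lambda\times\{0,1\}^2$ such that $\ell=\ell_1$ if
  $\varepsilon=\nu=1$. The flags $\varepsilon$ and $\nu$ will mark the last
  column and the last row. Choose satisfiable, pairwise incompatible Boolean
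  formulas $\hat d$, for $d\in D$, whose disjunction $\tau$ is not a
  tautology. Choose also three \emph{colours} $\gamma_0,\gamma_1,\gamma_2$,
  indexed modulo~$3$: satisfiable, pairwise incompatible and jointly
  exhaustive Boolean formulas. The $\hat d$, the $\gamma_c$ and the
  $\delta_k$ use three disjoint sets of variables. For
  $d=(\ell,\varepsilon,\nu)$, define:
  \begin{itemize}
  \item $\rho_d$ is $\top$ if $\varepsilon=1$, and otherwise the disjunction
    of the formulas for the triples $(\ell',\varepsilon',\nu)\in D$ with
    $(\ell,\ell')\in C_h$;
  \item $\mu_d$ is $\top$ if $\nu=1$, and otherwise the disjunction of the
    formulas for the triples $(\ell',\varepsilon,\nu')\in D$ with
    $(\ell,\ell')\in C_v$.
  \end{itemize}
  Let $\sigma$ be the disjunction of the $\hat d$ for triples with tile
  $\ell_0$, and put
  \begin{align*}
    \chi&=\bigwedge_{d,c}\bigl((\hat d\land\gamma_c)\lif
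      (\poss{\gamma_{c+1}}\rho_d\land\poss{\gamma_{c+2}}\mu_d)\bigr),\\
    \theta&=\bigwedge_k\poss{\delta_k}\top\;\land\;\lnot\tau\;\land\;
      \poss\sigma\top\;\land\;\nec{\lnot\chi}\bot.
  \end{align*}

  Suppose $\theta$ is true at $x$ in a model on a Chellas frame for $\Phi$.
  Then $x$ is wide. Let $E=\bigcup_SR_S[x]$. By S1 and S2,
  \begin{equation}\label{limit}
    S\cap E\neq\emptyset\quad\Rightarrow\quad
    \emptyset\neq R_S[x]\subseteq S.
  \end{equation}
  In particular $\chi$ is true throughout $E$. Let $Y=E\cap\Prop\tau$, so that
  $x\notin Y$. For $y\in Y$ with triple $d$ and colour $c$, choose witnesses
  $\mathrm{rt}(y)$ and $\mathrm{up}(y)$ for $\poss{\gamma_{c+1}}\rho_d$ and
  $\poss{\gamma_{c+2}}\mu_d$. By S1 they have colours $c+1$ and $c+2$, and
  both are $\to$-successors of $y$. We need three facts.
  \begin{enumerate}
  \item[(a)] \emph{If $y\in Y$, $y\to z$ and $z\in\Prop\tau$, then $z\in Y$.}
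    Take $S=\{y,z\}$. By A1, $y\notin R_S[x]$. So $z\in R_S[x]$ by
    \eqref{limit}.
  \item[(b)] \emph{There is no infinite sequence $y_0\to y_1\to\cdots$ in
    $Y$.} Otherwise let $S$ be the set of its terms. By \eqref{limit} some
    $y_i$ is in $R_S[x]$, and $y_{i+1}\in S$ contradicts A1.
  \item[(c)] \emph{If $y$, $\mathrm{rt}(y)$ and $\mathrm{up}(y)$ are in $Y$,
    then $\mathrm{up}(\mathrm{rt}(y))=\mathrm{rt}(\mathrm{up}(y))$.} By
    \eqref{limit} with $S=\{y\}$ we have $x\to y$. If $y$ has colour $c$, so
    do the two worlds in question, while $\mathrm{rt}(\mathrm{rt}(y))$ and
    $\mathrm{up}(\mathrm{up}(y))$ have colours $c+2$ and $c+1$. By A2 two of
    these four worlds coincide, and it can only be the first two.
  \end{enumerate}

  Call $y_0,\dots,y_m\in Y$ a \emph{row} if $y_{i+1}=\mathrm{rt}(y_i)$ for
  $i<m$ and the flag $\varepsilon$ is $1$ exactly at $y_m$. Along a row the
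  tiles respect $C_h$ and the flag $\nu$ is constant. A witness for
  $\poss\sigma\top$ lies in $Y$ and has tile $\ell_0$. Starting from it, apply
  $\mathrm{rt}$ as long as $\varepsilon=0$. By (a) and (b) this produces a
  row. If a row has $\nu=0$, then by (a), (c) and the definition of $\mu_d$,
  the worlds $\mathrm{up}(y_0),\dots,\mathrm{up}(y_m)$ form another row, whose
  tiles fit on top of the first. By (b) this process ends with a row that has
  $\nu=1$. Its last tile is $\ell_1$, by the definition of $D$. The rows form
  a solution.

  Conversely, suppose that $\{0,\dots,m\}\times\{0,\dots,n\}$ carries a
  solution. Take as worlds the points of
  $\{0,\dots,m+1\}\times\{0,\dots,n+1\}$ and one further world $x$. Give each
  world a list. For $(i,j)$ in the tiled rectangle it is $(i,j)$, $(i+1,j)$,
  $(i,j+1)$. For every other point it consists of that point alone. The list
  of $x$ has $x$ first, followed by all the points in order of non-increasing
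  $i+j$. Let $R_S[w]$ consist of the first member of $S$ on the list of $w$,
  and be empty if there is none.

  Any frame defined in this way, from lists that begin with their owners,
  validates S1--6 and CEM. Moreover, $w\to y$ iff $y$ is on the list of $w$
  and $y\neq w$. The only wide world is $x$, and the $\to$-successors of a
  point precede that point on the list of $x$. So A1 is valid. No world has
  $x$ as a $\to$-successor, and from a point at most three worlds are reached
  in two steps. So A2 is valid. Give $(i,j)$ the colour $i+2j$. Give each
  point of the rectangle its tile, with $\varepsilon=1$ iff $i=m$ and $\nu=1$
  iff $j=n$, and make $\tau$ false at all other worlds. Make
  $\delta_1,\dots,\delta_4$ true at four distinct points. Then $\chi$ is true
  everywhere, and $\theta$ is true at $x$.

  Thus $\lnot\theta$ is valid on the Chellas frames for $\Phi$ iff the
  instance is unsolvable. Incompleteness follows, since $\CK+\Phi$ is
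  recursively enumerable.
\end{proof}

If S2 is deleted from $\Phi$, the logic becomes strongly complete, by
Theorem~\ref{sahl-u}. So one separated Sahlqvist formula is enough to break
that theorem. One universal formula is likewise enough to break
Theorem~\ref{sahl-s}. Write $\delta\vDash\phi$ if every Kripke frame that
validates the modal formula $\delta$ validates $\phi$. \citet{Thomason1975}
found a unimodal $\delta$ such that validity in the monadic second-order logic
of one binary relation reduces effectively to
$\{\phi\mid\delta\vDash\phi\}$.

\begin{thm}\label{limit-id}
  There is a finite set $\Phi$ of separated Sahlqvist formulas such that
  validity in the monadic second-order logic of one binary relation reduces
  effectively to validity on the Chellas frames for $\Phi\cup\{\nec pp\}$. In
  particular, the latter is not recursively enumerable.
\end{thm}

\begin{proof}
  The separated Sahlqvist formulas
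  \[
    \nec\top q\lif\nec pq,\qquad(\nec pq\land\nec{\lnot p}q)\lif\nec\top q
  \]
  say that $R_S\subseteq R_U\subseteq R_S\cup R_{U\setminus S}$. Together with
  $\nec pp$ they define the Chellas frames with $R_S=R_U\cap(U\times S)$.
  These correspond one-to-one to Kripke frames $\langle U,R_U\rangle$.

  Let $\phi$ be a modal formula, and let $b$ and $c$ range over the state
  descriptions in its variables. For subformulas $\psi$ define $\psi^b$ as
  follows: $p^b$ is $\top$ or $\bot$ according to the value of $p$ in $b$; the
  translation commutes with Boolean connectives; and
  $(\Box\psi)^b=\bigwedge_c\nec c\psi^c$. By induction, on the frames just
  described, $\psi^b$ and $\psi$ agree at every world at which $b$ is true.
  Hence $\phi^\dagger=\bigwedge_c\nec c\phi^c$ is valid on such a frame iff
  $\Box\phi$ is valid on $\langle U,R_U\rangle$. Variables occur in
  $\phi^\dagger$ only in antecedents, so $\top\lif\phi^\dagger$ is a separated
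  Sahlqvist formula.

  Let $\Phi$ consist of the two displayed formulas and
  $\top\lif\delta^\dagger$, for Thomason's $\delta$. Then $\phi^\dagger$ is
  valid on the Chellas frames for $\Phi\cup\{\nec pp\}$ iff
  $\Box\delta\vDash\Box\phi$. It remains to see that this is equivalent to
  $\delta\vDash\phi$. In a frame for $\Box\delta$, the worlds that have a
  predecessor, if there are any, form a generated subframe that validates
  $\delta$. So $\delta\vDash\phi$ implies $\Box\delta\vDash\Box\phi$.
  Conversely, add to a frame for $\delta$ a new world that sees exactly the
  old ones. The result validates $\Box\delta$, and if it validates $\Box\phi$
  then the original frame validates~$\phi$.
\end{proof}

\section{Conclusion}

Every set of geometric conditions yields a cut-free tableau calculus that is
complete for its differentiated Segerberg frames. If the conditions are all
universal or all membership-free, nothing changes when every set of worlds is
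admitted as a proposition. This gives two general strong completeness theorems
for Chellas's semantics, and the first of them exhausts the logics of connected
universal conditions. Once the two kinds of condition are mixed, there may be
no effective calculus for Chellas frames at all, even for a finite extension
of~\VC.

These results do not classify individual logics with mixed conditions. \VC{}
itself is weakly complete for Chellas frames, and it would be useful to know
which nested axioms can be added to it without losing this property. Nor have
we bounded the formulas that a tableau may introduce. It remains to determine
which universal conditions admit such a bound, and with it a terminating proof
search.

\end{document}
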